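# The worst-case mean-field error of threshold load balancing with a service rate plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field limits are a standard approximation for large server clusters. We determine how inaccurate the stationary limit can be for Join-Idle-Queue and Join-Below-Threshold in a heterogeneous Markovian cluster with finite buffers. The service rates increase strictly up to the threshold and do not decrease after it. Let $m$ be the length of the shortest plateau of the service rate curves that starts at the threshold. For $m\ge2$, we prove that the largest error over a compact range of positive loads containing the critical load is asymptotic to an explicit constant times $N^{-1/(m+1)}$, where $N$ is the number of servers. This holds for the queue length distribution and for the mean system time. The critical fluctuations have a generalized gamma limit, while at every other fixed load the error is $O(N^{-1/2})$. For curves that are constant above the threshold, we also show that any principle losing as few jobs at the critical load has fluctuations of at least the same order.

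## 1 Introduction

A large service system is rarely tractable in its actual size, so it is usually replaced by its mean-field limit. For smooth transition rates, the cost of this replacement is well understood. Several popular load balancing principles, however, switch abruptly to random assignment when no server is available. Their transition rates are discontinuous, and the stationary limit may lie on the discontinuity.

Horváth and Mészáros [1] study this situation for heterogeneous clusters with finite buffers and queue-length-dependent service rates. For Join-Idle-Queue (JIQ) they distinguish a subcritical, a critical and a supercritical case, and derive the limit in the last two heuristically. Their simulations show fluctuations of order $N^{-1/2}$ and very accurate mean system times. The one exception they report is Join-Below-Threshold (JBT) in a small system near the critical load.

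This paper asks what accuracy can be guaranteed for their formulas. The answer depends on the *plateau length* $m$: the number of consecutive queue lengths, starting at the threshold, over which all service rate curves are constant.

The contributions, all under the assumptions of Section 2, are as follows:

1. For $m\ge2$, a limit theorem for JIQ and JBT around the critical load. The fluctuations have order $N^{-1/(m+1)}$, and their law is explicit.
2. A matching upper bound, uniform over compact ranges of loads, with the same leading constant.
3. For every $m\ge1$, convergence to the stationary limits proposed in [1] for these two principles. The error is $O(N^{-1/2})$ at each fixed non-critical load.
4. For curves that are constant above the threshold, a trade-off at the critical load between job loss and fluctuations. It holds for every principle, and JBT attains it up to a constant factor.

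In particular, no bound $O(N^{-c})$ with a fixed $c>0$ holds for all clusters in the framework of [1].

The remainder of this section reviews earlier work. Section 2 sets up the model and states the results, and Section 3 proves them. Section 4 evaluates the constants in examples, and Section 5 concludes. Two technical lemmas are proved in the Appendix.

### 1.1 Load balancing principles

JIQ was proposed in [2]. Its subcritical mean-field behaviour is treated in [3, 4], and that of JBT in [5].

Near the critical load, the results we know of concern servers with a constant rate. The Halfin–Whitt limit of JIQ is obtained in [6], and finite-buffer bounds for idle-first policies below the critical load in [7]. Gupta and Walton [8] observed that idle servers create a drift inversely proportional to the number of waiting jobs. This leads to a Gamma law of shape 2, proved for Join-Shortest-Queue in [9] and for JIQ by You [10]. The limit theorem in [10] assumes identical servers and infinite buffers. There the restoring force comes from spare capacity, and there is no stationary distribution at the critical load itself.

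The closest precedent for our exponent is due to Jonckheere and Prabhu [11]. For identical constant-rate servers with buffer size $B$, they find $N^{B/(B+1)}$ free servers at the critical load. They study a different principle, insensitive load balancing, which is reversible and has an explicit stationary distribution. No such formula is available here.

### 1.2 Density-dependent population processes

For smooth rates and an exponentially stable attractor, the stationary fluctuations are $O(N^{-1/2})$ and expectations are accurate to $O(1/N)$ [12, 13]. For discontinuous rates, convergence is studied through differential inclusions in [14].

We work directly with the stationary equations of the finite system, as in the drift method [15]. Related equations weighted by the number of idle servers are used in [7, 10]. We also adapt the monotone coupling of [3]. No result from these papers is needed in the proofs.

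## 2 Server clusters

There are $K$ server types and $\gamma_kN$ servers of type $k$. The ratios $\gamma_k>0$ are fixed, and $N$ runs through values for which all $\gamma_kN$ are integers. Type $k$ has buffer size $B^{(k)}$ and threshold $M_k$, with $1\le M_k<B^{(k)}$.

The *level* of a server is its queue length minus $M_k$. It ranges from $-M_k$ to $b_k=B^{(k)}-M_k$. Service is exponential, with total rate $\mu_{k,j}$ at level $j$. We write $\mu_k=\mu_{k,0}$ and assume
$$0=\mu_{k,-M_k}<\dots<\mu_{k,0}\le\mu_{k,1}\le\dots\le\mu_{k,b_k}.\tag{1}$$

Jobs arrive as a Poisson process of rate $N\lambda$. A server is *available* if its level is negative. JBT sends a job to a uniformly chosen available server or, if there is none, to a uniformly chosen server. A job sent to a full buffer is lost. JIQ is the case $M_k\equiv1$.

The empty state is reachable from every state, so the stationary distribution is unique. All expectations refer to it. Let $x^N=(x_{k,j})$, where $x_{k,j}$ is the fraction of all servers that have type $k$ and level $j$.

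With the convention $\mu_{k,b_k+1}=\infty$, the plateau length is
$$m=\min\{j\ge1:\ \mu_{k,j}>\mu_k\text{ for some }k\}.$$
We call the cluster *flat* if $\mu_{k,j}=\mu_k$ for all $k$ and $0\le j\le b_k$. This is the usual setting of JBT described in [1], and it has $m=1+\min_kb_k\ge2$. Further, let
$$\lambda_c=\sum_k\gamma_k\mu_k,\qquad \rho_k=\frac{\gamma_k\mu_k}{\lambda_c},\qquad \sigma=\sum_k\frac{\gamma_k}{\mu_k},\qquad \varepsilon=N^{-1/(m+1)},$$
$$\delta=\sum_k\rho_k(\mu_k-\mu_{k,-1}),\qquad\theta=\sigma\delta,\qquad \kappa=\sum_k\frac{\gamma_k}{\mu_k^{m-1}}\Big(1-\frac{\mu_k}{\mu_{k,m}}\Big)>0.$$

Fix a compact interval $\mathcal I\subset(0,\infty)$ containing $\lambda_c$, and let $\lambda\in\mathcal I$. The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the cluster, on $\mathcal I$ and on the order of a moment. They do not depend on $N$, nor on $\lambda$ unless $\lambda$ is said to be fixed. We write $\|\cdot\|$ for the $\ell^1$ norm of a vector and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

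### 2.1 Mean-field stationary distribution

The limit $\nu=\nu(\lambda)$ satisfies $\sum_j\nu_{k,j}=\gamma_k$. Put $\Delta=(\lambda_c-\lambda)^+$.

**Subcritical case, $\lambda<\lambda_c$.** Here $\nu_{k,j}=0$ for $j>0$, and
$$\mu_{k,j}\nu_{k,j}=r\nu_{k,j-1}\quad(-M_k<j\le0),\qquad r\sum_{k,\,j<0}\nu_{k,j}=\lambda.\tag{2}$$
The left side of the last equation equals $\sum\mu_{k,j}\nu_{k,j}$. It increases strictly from $0$ to $\lambda_c$ with $r$, so $r$ is unique.

Moreover, $\Delta=\sum_{k,\,j<0}(\mu_k-\mu_{k,j})\nu_{k,j}\asymp1/r$. Expanding (2) in $1/r$ gives $\Delta=\delta\lambda_c/r+O(r^{-2})$ and
$$\nu_{k,-1}=\rho_k\Delta/\delta+O(\Delta^2),\qquad \nu_{k,j}=O(\Delta^2)\quad(j\le-2).\tag{3}$$

**Critical case, $\lambda=\lambda_c$.** Here $\nu_{k,0}=\gamma_k$.

**Supercritical case, $\lambda>\lambda_c$.** Here $\nu_{k,j}=0$ for $j<0$, and
$$\mu_{k,j}\nu_{k,j}=a\nu_{k,j-1}\quad(1\le j\le b_k),\qquad a=\lambda-\sum_k\mu_k\nu_{k,0}.\tag{4}$$
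The subtracted sum is the *upkeep* of [1], where these equations are given for JIQ. The last equation is equivalent to
$$\lambda-\lambda_c=\sum_{k,\,j\ge1}(\mu_{k,j}-\mu_k)\nu_{k,j}+a\sum_k\nu_{k,b_k}=\kappa a^m+O(a^{m+1}).\tag{5}$$
The middle expression increases strictly from $0$ to $\infty$ with $a$. Hence $a$ is unique, and $a^m\asymp\lambda-\lambda_c$.

### 2.2 Mean system time

Define
$$\mathsf H(x)=\frac{\sum_{k,j}(M_k+j)x_{k,j}}{\sum_{k,j}\mu_{k,j}x_{k,j}}.$$
By Little's law, accepted jobs have mean system time $H^N(\lambda)=\mathsf H(\mathbb Ex^N)$. Its mean-field approximation is $H(\lambda)=\mathsf H(\nu(\lambda))$. We also consider the error
$$\mathcal E^N(\lambda)=\mathbb E\|x^N-\nu(\lambda)\|.$$
At $\nu(\lambda)$, the denominator of $\mathsf H$ is at least $\min(\lambda,\lambda_c)$. Therefore
$$|H^N-H|\le C\mathcal E^N\qquad\text{whenever }\mathcal E^N\le c.\tag{6}$$

### 2.3 Accuracy of the mean-field limit

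For $\beta\in\mathbb R$, let $U_\beta$ have density proportional to
$$\psi_\beta(t)=t^{\theta}\exp\Big(\frac{\sigma}{\lambda_c}\Big(\beta t-\frac{\kappa t^{m+1}}{m+1}\Big)\Big),\qquad t>0.$$
Put $a_\beta=(\beta^+/\kappa)^{1/m}$. Let $\chi$ be the vector with $\chi_{k,1}=-\chi_{k,0}=\gamma_k/\mu_k$ and all other entries zero.

**Theorem 1 (Critical fluctuations).** *Assume (1) and $m\ge2$. Let $\lambda=\lambda_N$ satisfy $(\lambda_N-\lambda_c)/\varepsilon^m\to\beta\in\mathbb R$. Then*
$$\varepsilon^{-1}\big(x^N-\nu(\lambda_c)\big)\longrightarrow U_\beta\,\chi$$
*in distribution and with all moments. Furthermore,*
$$\frac{\mathcal E^N(\lambda_N)}{\varepsilon}\to2\sigma\,\mathbb E|U_\beta-a_\beta|,\qquad \frac{H^N(\lambda_N)-H(\lambda_N)}{\varepsilon}\to\frac{\sigma}{\lambda_c}(\mathbb EU_\beta-a_\beta).\tag{7}$$
*If the cluster is flat, the job loss probability satisfies $P_{\rm loss}/\varepsilon^m\to\kappa\,\mathbb EU_\beta^m/\lambda_c$.*

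The variable $U_0$ has a generalized gamma distribution, with mean
$$\bar u=\Big(\frac{(m+1)\lambda_c}{\sigma\kappa}\Big)^{1/(m+1)}\ \frac{\Gamma\big(\frac{\theta+2}{m+1}\big)}{\Gamma\big(\frac{\theta+1}{m+1}\big)}.$$

**Theorem 2 (Worst-case error).** *Assume (1).*

*(a) If $m\ge2$, then as $N\to\infty$,*
$$\sup_{\lambda\in\mathcal I}\mathcal E^N(\lambda)\sim2\sigma\bar u\,N^{-1/(m+1)},\qquad \sup_{\lambda\in\mathcal I}|H^N(\lambda)-H(\lambda)|\sim\frac{\sigma\bar u}{\lambda_c}\,N^{-1/(m+1)}.$$
*Both suprema are asymptotically attained at $\lambda=\lambda_c$.*

*(b) For every $m\ge1$ and every fixed $\lambda\ne\lambda_c$, both errors are $O(N^{-1/2})$. If $m=1$, this also holds at $\lambda_c$.*

**Theorem 3 (All load balancing principles).** *Consider a flat cluster satisfying (1), with $\lambda=\lambda_c$ and arbitrary state-dependent dispatch probabilities. In any stationary regime, the total number of jobs $L$ satisfies*
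$$P_{\rm loss}\cdot\big(\mathbb E|L-n_0|+\tfrac12\big)\ge\tfrac14\qquad\text{for every }n_0\in\mathbb R.$$
*For JBT and $n_0=N\sum_k\gamma_kM_k$, the left side converges to a limit that is at most $1+\theta$.*

The exponent has a simple intuition. Suppose that a small fraction, of order $t$, of the servers is above the threshold. The system gains nothing from its longer queues until one of them leaves the plateau or loses a job. This takes $m$ overflow arrivals at the same server, so the restoring drift of $L$ is only of order $Nt^m$. Meanwhile about $1/t$ servers are below the threshold, where they work more slowly. The two effects balance at $t\asymp\varepsilon$, and they produce the two factors of $\psi_0$.

## 3 Load balancing principles

Sections 3.1–3.5 treat JBT, including JIQ. Section 3.6 treats arbitrary principles.

### 3.1 Balance equations for finite $N$

For $j\ge1$, let $s_{k,j}=\sum_{i\ge j}x_{k,i}$. Put $s_{k,0}=\gamma_k$, and $y_{k,j}=s_{k,j}-s_{k,j+1}$ for $j\ge0$. Thus $y$ is $x$ with all available servers counted at level $0$. Above the threshold we use
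$$v_j=\sum_k\sum_{i\ge j}s_{k,i}\quad(j\ge1),\qquad v_0=1,\qquad w=v_1,\qquad u=\sum_k\mu_ks_{k,1}.$$
Below the threshold we use
$$d=\sum_{k,\,j<0}|j|x_{k,j},\qquad \ell=\sum_{k,\,j<0}(\mu_k-\mu_{k,j})x_{k,j},\qquad \eta=\mathbf 1\{d=0\}.$$
So $w$ and $d$ are the excess and the deficit of jobs per server. By (1), $u\asymp w$ and $\ell\asymp d$. Finally, set
$$A=\lambda-\sum_{k,\,j\le0}\mu_{k,j}x_{k,j}=\lambda-\lambda_c+u+\ell,$$
$$R=\sum_{k,\,j\ge1}(\mu_{k,j}-\mu_k)x_{k,j}+\lambda\eta\sum_ks_{k,b_k}.$$
Here $A$ is the arrival rate left after the current upkeep, and $R$ is the rate of extra service plus job loss.

Let $G$ be the generator, so that $\mathbb E\,GF=0$ for every $F$. The total jump rate is $O(N)$. The deficit rises by $1/N$ at rate $N(\lambda-A)$ and falls by $1/N$ at rate $N\lambda(1-\eta)$. We have
$$Gd=\lambda\eta-A,\qquad Gw=\lambda\eta-u-R,\qquad G(w-d)=\lambda-\lambda_c+\ell-R.\tag{8}$$

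For a function $F$ of $s=(s_{k,j})_{1\le j\le b_k}$, we have $GF=\lambda\eta\,G^+F+G^-F$. With unit vectors $e_{k,j}$, the two parts are
$$G^+F=N\sum_{k,j} y_{k,j-1}\big(F(s+e_{k,j}/N)-F(s)\big),$$
$$G^-F=N\sum_{k,j}\mu_{k,j}y_{k,j}\big(F(s-e_{k,j}/N)-F(s)\big).$$

The next lemma is an exact finite-$N$ form of the upkeep argument.

**Lemma 1.** *For every function $F$ of $s$,*
$$\lambda\mathbb E[\eta F]=\mathbb E[AF]-\mathbb E[d\,G^-F],\tag{9}$$
$$2N\mathbb E[dAF]=\mathbb E[(2\lambda-A-\lambda\eta)F]+N\mathbb E[d^2G^-F].\tag{10}$$

*Proof.* No transition changes both $d$ and $s$, and $d\eta=0$. Hence $G(d^iF)=F\,G(d^i)+d^iG^-F$ for $i=1,2$. Take expectations, using (8) and $G(d^2)=-2dA+(2\lambda-A-\lambda\eta)/N$. ∎

Call a polynomial in $s$ *positive* if its coefficients are nonnegative. For such $F$,
$$0\le-G^-F\le C\sum_{k,j} s_{k,j}\,\partial_{k,j}F\le C\deg(F)\,F.\tag{11}$$

**Lemma 2.** *Let $\alpha=\varepsilon+((\lambda-\lambda_c)^+)^{1/m}$. For $p\ge1$ and $1\le j\le m+1$,*
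$$\|d\|_p\le C(\Delta+N^{-1/2}),\qquad \mathbb E[d(d+w)]\le C(N^{-1}+\Delta\,\mathbb Ed),$$
$$\|v_j\|_p\le C\alpha^j,\qquad \mathbb E\eta\le C\alpha,\qquad \mathbb Ed\le C(\Delta+\alpha^m).$$
*Moreover, $\mathbb Ew$ is nondecreasing in $\lambda$.*

*Proof.* It suffices to consider integers $p$.

*Step 1: the deficit.* We have $A\ge c(d+w)-\Delta$. So (10) with $F=1$ gives the second bound. Taylor expansion of $G(d^{p+1})$ gives
$$c\,\mathbb Ed^{p+1}\le\Delta\,\mathbb Ed^p+C\big(N^{-1}\mathbb Ed^{p-1}+N^{-p}\big).$$
Hölder's inequality now gives the first bound.

*Step 2: a lower bound on $R$.* In Steps 2–4, assume $\lambda\ge\lambda_c$. Then $c(d+w)\le A\le C(\alpha+d+w)$. For positive $F$ of bounded degree, (9)–(11) yield
$$c\,\mathbb E[wF]\le\mathbb E[\eta F]\le C\,\mathbb E[(\alpha+d+w)F],\qquad \mathbb E[dwF]\le C\,\mathbb EF/N.\tag{12}$$

Let $1\le j\le b_k$. Then $G^+(Fs_{k,j})\ge Fy_{k,j-1}$, while $-G^-(Fs_{k,j})\le CFs_{k,j}$. Stationarity and $s_{k,j-1}=y_{k,j-1}+s_{k,j}$ give
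$$c\,\mathbb E[wFs_{k,j-1}]\le\mathbb E[\eta Fs_{k,j-1}]\le C\,\mathbb E[Fs_{k,j}].$$
Iterating from $s_{k,0}=\gamma_k$, we obtain $\mathbb E[w^jF]\le C\,\mathbb E[Fs_{k,j}]$.

Choose $k$ with $\mu_{k,m}>\mu_k$. If $m\le b_k$, then $R\ge cs_{k,m}$. If $m=b_k+1$, then $R\ge\lambda\eta s_{k,m-1}$, and we use (12) once more. In both cases,
$$\mathbb E[w^mF]\le C\,\mathbb E[RF].\tag{13}$$

*Step 3: the excess.* Taylor expansion of $G(w^{p+1})$ and (8) give
$$\mathbb E[Rw^p]\le\mathbb E[(\lambda\eta-u)w^p]+C\big(N^{-1}\mathbb Ew^{p-1}+N^{-p}\big).$$
By (9) and (11), the first term on the right is at most $(\lambda-\lambda_c)\mathbb Ew^p+C\,\mathbb E[dw^p]$. Now use (12), (13) and $1/N\le\varepsilon^{m+1}$:
$$\mathbb Ew^{p+m}\le C\big(\alpha^m\mathbb Ew^p+\alpha^{m+1}\mathbb Ew^{p-1}+\alpha^{m+p}\big).$$
Hence $\|w\|_{p+m}\le C\alpha$. Then (12) gives $\mathbb E\eta\le C\alpha$.

*Step 4: higher levels.* Let $2\le j\le m+1$. The variable $v_j$ rises by $1/N$ at rate at most $N\lambda\eta v_{j-1}$, and falls by $1/N$ at rate at least $cNv_j$. Stationarity of $v_j^p$, (12), Hölder's inequality and induction on $j$ give
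$$\mathbb Ev_j^p\le C\,\mathbb E\big[(\alpha+d+w)v_{j-1}(v_j+N^{-1})^{p-1}\big]\le C\alpha^j\big(\|v_j\|_p+N^{-1}\big)^{p-1}.$$
Since $1/N\le\alpha^j$, we get $\|v_j\|_p\le C\alpha^j$. Also $R\le C(v_m+\eta v_{m-1})$, so (12) gives $\mathbb ER\le C\alpha^m$.

*Step 5: monotonicity.* Couple two initially empty systems with $\lambda\le\lambda'$. For each common arrival, draw one uniform ordering of the servers. Each system chooses its first available server, or the first server if none is available. Corresponding servers with equal queue lengths share their service completions, and other completions are independent.

The queues of the first system then remain no longer than those of the second. Indeed, suppose the first system chooses a server whose two queue lengths are equal. If this server is available, it is also the first available one in the second system. Otherwise neither system has an available server. Either way, the second system makes the same choice.

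Thus $v_j$, $\eta$ and $R$ are stochastically increasing in $\lambda$, and their bounds extend to $\lambda<\lambda_c$. Finally, (8) gives $\mathbb E\ell=\lambda_c-\lambda+\mathbb ER$, which bounds $\mathbb Ed$. ∎

We also need the composition of the available servers. Let
$$\xi=\sum_k|x_{k,-1}-\rho_kd|.$$
Then $\sum_{k,\,j\le-2}|j|x_{k,j}=d-\sum_kx_{k,-1}\le\xi$, and so
$$\ell=\delta d+O(\xi).\tag{14}$$

**Lemma 3.** $\mathbb E\xi\le C\big(\sqrt{\mathbb Ed/N}+\sqrt\Delta\,\mathbb Ed\big)$.

**Lemma 4.** *Let $z$ be a row vector of functions of the state, of fixed dimension and with jumps $O(1/N)$. Suppose that $Gz=zQ+e$, where $Q$ and $e$ depend on the state. Suppose that $Q$ has nonnegative off-diagonal entries and diagonal entries at least $-\Lambda$, where $\Lambda>0$. Let $h,\omega$ be deterministic vectors with $0<h_i\le1$ and $\omega_i\ge0$, such that $Qh\le-\omega$ in every state. Then*
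$$\sum_i\omega_i\,\mathbb E|z_i|\le C\big(\sqrt{\Lambda/N}+\mathbb E\|e\|\big).$$

Both lemmas are proved in the Appendix.

### 3.2 JBT, subcritical case

**Proposition 1.** *For fixed $\lambda<\lambda_c$, we have $\mathcal E^N=O(N^{-1/2})$. Uniformly over $\Delta\ge\varepsilon^m$, we have $\mathcal E^N\le C(N^{-3/8}+\mathbb Ew)$.*

*Proof.* Put $z_{k,j}=\sum_{i\ge j}(x_{k,i}-\nu_{k,i})$ for $-M_k<j\le b_k$, with zero entries outside this range. Let $f_{k,j}$ be the probability that an arrival joins a type $k$ server at level $j<b_k$. Let $\iota$ be the fraction of available servers.

By the dispatch rule, $\iota f_{k,j}=x_{k,j}\mathbf 1\{j<0\}$. By (2), $\lambda=r\iota+r\sum_lz_{l,0}$. Substitute these into $Gz_{k,j}=\lambda f_{k,j-1}-\mu_{k,j}x_{k,j}$ and subtract (2):
$$Gz_{k,j}=r\mathbf 1\{j\le0\}(z_{k,j-1}-z_{k,j})-\mu_{k,j}(z_{k,j}-z_{k,j+1})+rf_{k,j-1}\sum_lz_{l,0}.$$
This has the form $Gz=zQ$, with nonnegative off-diagonal entries. Row $(k,j)$ has sum at most $-(\mu_{k,j}-\mu_{k,j-1})$. This is nonpositive for all $j$, and at most $-c$ for $j\le0$. Lemma 4 with $h\equiv1$ and $\Lambda=C/\Delta$ gives
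$$\sum_{k,\,j\le0}\mathbb E|z_{k,j}|\le C(N\Delta)^{-1/2},\qquad \mathcal E^N\le C\big((N\Delta)^{-1/2}+\mathbb Ew\big).\tag{15}$$

If $\eta=1$, then $\sum_lz_{l,0}=\lambda/r$. For fixed $\lambda$, it follows that $\mathbb E\eta=O(N^{-1/2})$. Since $\mathbb Eu\le\lambda\mathbb E\eta$ by (8), the first claim follows.

The second claim follows from (15) when $\Delta\ge N^{-1/4}$. So let $\varepsilon^m\le\Delta\le N^{-1/4}$. Lemmas 2 and 3 give $\mathbb Ed\le C\Delta$ and $\mathbb E\xi\le CN^{-3/8}$.

Put $Y=d-\Delta/\delta$ and $\phi(t)=\sqrt{t^2+1/N}$. Then $\phi''\le\sqrt N$ and $\eta\phi'(Y)\le0$. Stationarity of $\phi(Y)$ and (8) therefore give $\mathbb E[\phi'(Y)A]\le CN^{-1/2}$. By (14), $A=\delta Y+O(w+\xi)$. Since $|\phi'|\le1$ and $t\phi'(t)\ge|t|-N^{-1/2}$,
$$\mathbb E|Y|\le C(N^{-1/2}+\mathbb Ew+\mathbb E\xi).$$
Finally, (3) gives $\|x^N-\nu\|\le C(|Y|+\xi+w+\Delta^2)$. ∎

### 3.3 JBT, critical case

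*Proof of Theorem 1.* Here $\alpha\asymp\varepsilon$, $\Delta=O(\varepsilon^m)$ and $N=\varepsilon^{-m-1}$. As $m\ge2$, we have $\varepsilon^m\ll N^{-1/2}\ll\varepsilon$. Lemmas 2 and 3 give, for all $p$ and $j\le m+1$,
$$\|v_j\|_p=O(\varepsilon^j),\quad\mathbb E\eta=O(\varepsilon),\quad\mathbb Ed=O(\varepsilon^m),\quad\mathbb E\xi=o(\varepsilon^m),\quad\|d\|_p=o(N^{-1/2}).\tag{16}$$
The last estimate holds because $\sqrt N\,d$ tends to $0$ in $L^1$ and is bounded in every $L^p$.

Rescale by
$$\hat s_{k,j}=s_{k,j}/\varepsilon^j\quad(0\le j\le\min(m,b_k)),\qquad \hat u=u/\varepsilon,\qquad \hat w=w/(\sigma\varepsilon).$$
All moments of these variables are bounded. Pass to a subsequence along which they converge jointly in distribution. Let $S$ be the limit of $\hat s$, and let $U=\sum_k\mu_kS_{k,1}$ be that of $\hat u$.

Let $F$ be a fixed smooth function of $(\hat s,\hat w)$ whose derivatives grow at most polynomially. Each rescaled variable has jumps $O(\varepsilon)$, and its drift due to service is at most $C$ times its value. So $F$ and $G^-F$ are bounded in every $L^p$. Also
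$$A/\varepsilon=\hat u+O(\varepsilon^{m-1}+d/\varepsilon),\qquad NdA=\varepsilon^{-m}d\hat u+O(Nd^2+d/\varepsilon).$$
Lemma 1 and (16) now give two averaging formulas:
$$\varepsilon^{-1}\lambda\,\mathbb E[\eta F]=\mathbb E[\hat uF]+o(1),\tag{17}$$
$$\varepsilon^{-m}\,\mathbb E[d\hat uF]=\lambda_c\,\mathbb EF+o(1).\tag{18}$$

*Step 1: $U$ determines $S$.* For a polynomial $P$ in $\hat s$, define
$$\mathcal LP=\sum_{k,\,j\ge1}(\hat u\hat s_{k,j-1}-\mu_{k,j}\hat s_{k,j})\,\partial_{k,j}P.$$
By (16), $y_{k,j}/\varepsilon^j=\hat s_{k,j}+O(\varepsilon)$ in every $L^p$. In the same sense, Taylor expansion gives
$$G^-P=-\sum\mu_{k,j}\hat s_{k,j}\partial_{k,j}P+O(\varepsilon),\qquad G^+P=\varepsilon^{-1}\sum\hat s_{k,j-1}\partial_{k,j}P+O(1).$$
The last remainder contributes $O(\sqrt{\mathbb E\eta})=o(1)$ to $\mathbb E\,GP$. Thus (17) gives $\mathbb E(\mathcal LP)(S)=0$.

Take $P=\sum_k\mu_k\hat s_{k,1}^2/\gamma_k$. Since $\mu_{k,1}=\mu_k$,
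$$\mathcal LP=-2\sum_k(\mu_k\hat s_{k,1}-\gamma_k\hat u)^2/\gamma_k.$$
Hence every $\mathcal L\hat s_{k,1}$, and also $\mathcal L\hat u$, vanishes at $S$ almost surely.

Suppose that $\mathcal L\hat s_{k,j-1}$ vanishes at $S$, and put $P=\mathcal L\hat s_{k,j}$. Then $\mathcal L(P^2)=-2\mu_{k,j}P^2$ at $S$, so $P(S)=0$ almost surely. By induction,
$$S_{k,j}=\frac{\gamma_kU^j}{\mu_{k,1}\cdots\mu_{k,j}}.\tag{19}$$
In particular, $\hat w$ also has limit $U$, jointly with $\hat u$.

*Step 2: the two drift terms.* Let $\varphi$ be smooth with compact support in $\mathbb R$, and put $g(t)=t\varphi(t)$. We claim that
$$\varepsilon^{-m}\mathbb E[Rg(\hat w)]\to\kappa\,\mathbb E[U^mg(U)],\qquad \varepsilon^{-m}\mathbb E[\ell g(\hat w)]\to\delta\lambda_c\,\mathbb E\varphi(U).\tag{20}$$

A type with $b_k\ge m$ contributes $(\mu_{k,m}-\mu_k)s_{k,m}+O(v_{m+1}+\eta v_m)$ to $R$. The remainder has mean $o(\varepsilon^m)$. A type with $b_k=m-1$ contributes $\lambda\eta s_{k,m-1}$, to which (17) applies. In both cases (19) produces the corresponding term of $\kappa$. This proves the first limit. The same argument shows $\varepsilon^{-m}\mathbb ER\to\kappa\,\mathbb EU^m$.

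For the second limit, (14) and (16) allow us to replace $\ell$ by $\delta d$. Since $|\hat w-\hat u|\le C\hat u$, formula (18) gives
$$\varepsilon^{-m}\mathbb E\big[d|\hat w-\hat u|^3\big]\le C\varepsilon^{-m}\mathbb E\big[d\hat u(\hat w-\hat u)^2\big]\to0.$$
As $\varepsilon^{-m}\mathbb Ed$ is bounded, Hölder's inequality gives $\varepsilon^{-m}\mathbb E[d|\hat w-\hat u|]\to0$. We may therefore replace $g(\hat w)$ by $\hat u\varphi(\hat w)$. Another application of (18) proves (20).

*Step 3: the law of $U$.* Let $T=(w-d)/(\sigma\varepsilon)$, and let $\Phi'=g$. The jumps of $T$ are $\pm\varepsilon^m/\sigma$. Their total rate divided by $N$ is bounded and tends to $2\lambda_c$ in probability. Expand $G\Phi(T)$ to second order, use (8), and multiply by $\sigma\varepsilon^{1-m}$:
$$\mathbb E\Big[\frac{\lambda-\lambda_c+\ell-R}{\varepsilon^m}\,g(T)+\frac{\lambda_c}{\sigma}g'(T)\Big]\to0.$$
Since $d\eta=0$, replacing $T$ by $\hat w$ costs at most $CN\,\mathbb E[d(\varepsilon^m+d+v_m)]$. This tends to $0$ by (16). With (20), we obtain
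$$\mathbb E\Big[U\varphi'(U)+\Big(1+\theta+\frac{\sigma}{\lambda_c}U(\beta-\kappa U^m)\Big)\varphi(U)\Big]=0.\tag{21}$$

For $t>0$, the integrand is $(t\psi_\beta\varphi)'/\psi_\beta$. First take $\varphi$ supported in $(0,\infty)$. Then (21) says that the law of $U$ divided by $\psi_\beta$ has zero distributional derivative there. So on $(0,\infty)$ this law is a multiple of $\psi_\beta(t)\,dt$.

For general $\varphi$, that part contributes nothing to (21). What remains is $(1+\theta)\varphi(0)\,\mathbb P(U=0)=0$. Thus $U$ has the law of $U_\beta$ along every convergent subsequence. Together with (16) and (19), this proves the first assertion.

*Step 4: performance measures.* By (3)–(5), $\nu(\lambda_N)=\nu(\lambda_c)+\varepsilon a_\beta\chi+o(\varepsilon)$. We have $\|\chi\|=2\sigma$. At $\nu(\lambda_c)$, the derivative of $\mathsf H$ in direction $\chi$ is $\sigma/\lambda_c$. These facts give (7). In a flat cluster $\mathbb ER=\lambda P_{\rm loss}$, so Step 2 gives the loss probability. ∎

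### 3.4 JBT, supercritical case

**Proposition 2.** *Let $\lambda>\lambda_c$, let $a$ be given by (4), and put $b=\max_kb_k$. Then $\mathcal E^N\le Ca^{-b}N^{-1/2}$. If moreover $m\ge2$, $\varepsilon\le a\le N^{-1/(10b)}$ and $N$ is large, then $\mathcal E^N\le C(Na^{m-1})^{-1/2}$.*

*Proof.* For $1\le j\le b_k$, put
$$z_{k,j}=s_{k,j}-\sum_{i\ge j}\nu_{k,i},\qquad\tilde z_{k,j}=z_{k,j}-d\,y_{k,j-1},\qquad\zeta=\sum_k\mu_kz_{k,1},$$
with $z_{k,0}=z_{k,b_k+1}=0$. Then $A=a+\zeta+\ell$ and $\|x^N-\nu\|\le C(\|\tilde z\|+d)$. Lemma 2 gives $\mathbb E[d(d+w)]\le C/N$, so it suffices to bound $\tilde z$.

The correction in $\tilde z$ removes the discontinuous term $\eta$ from the drift. Indeed, the product rule in the proof of Lemma 1 gives $G\tilde z_{k,j}=Ay_{k,j-1}-\mu_{k,j}y_{k,j}+O(dw)$. By (4),
$$G\tilde z_{k,j}=(zQ)_{k,j}+\ell y_{k,j-1}+O(dw),\tag{22}$$
where
$$(zQ)_{k,j}=a(z_{k,j-1}-z_{k,j})-\mu_{k,j}(z_{k,j}-z_{k,j+1})+\zeta y_{k,j-1}.$$
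In particular, $G\tilde z=\tilde zQ+O(d)$. The matrix $Q$ is bounded and has nonnegative off-diagonal entries. It acts on column vectors by
$$(Qh)_{k,j}=ah_{k,j+1}+\mu_{k,j-1}h_{k,j-1}-(a+\mu_{k,j})h_{k,j}.\tag{23}$$
Here $h_{k,b_k+1}=0$, and $h_{k,0}$ stands for $\bar h=\sum_{l,\,i\ge1}y_{l,i-1}h_{l,i}$.

*The first bound.* Let $\mu_*$ be the largest service rate, and put $t=a/(2a+2\mu_*)$. Choose $h_{k,j}=1-t^{b+1-j}$. Extending this formula to $j=0$ and $j=b_k+1$ can only increase (23). Hence
$$(Qh)_{k,j}\le-t^{b-j}(1-t)(a-\mu_*t)\le-ca^b.$$
Lemma 4 gives the first bound.

*The second bound: the slow direction.* Now $\alpha\asymp a$, and we choose a different $h$. Consider a walk that moves from $j$ to $j+1$ at rate $a$, and to $j-1$ at rate $\mu_{k,j-1}$. It is killed at rate $\mu_{k,j}-\mu_{k,j-1}$, and also on reaching $b_k+1$. Let $h_{k,j}$ be its probability of reaching $0$ from $j$. By (23),
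$$zQh=-\zeta q,\qquad q:=1-\bar h=\sum_k\sum_{j=0}^{b_k}y_{k,j}(1-h_{k,j+1})\in[0,1].$$

The probabilities $h_{k,j}$ decrease in $j$, and $h_{k,1}\ge c$. For a type with $\mu_{k,m}>\mu_k$, the walk from $1$ goes straight to $m$ and is killed with probability at least $ca^{m-1}$.

Conversely, for every type the walk must reach $m$ before it can be killed. Optional stopping applied to $(\mu_k/a)^j$ gives $1-h_{k,j}\le(a/\mu_k)^{m-j}$ for $j\le m$. With Lemma 2, we get
$$ca^{m-1}\le q\le C\sum_{j=0}^{m-1}v_ja^{m-1-j},\qquad\|q\|_p\le Ca^{m-1}.\tag{24}$$

Let $Z=\tilde zh$. Then $Z$ is bounded and $Z\le w$. By (22), $GZ=-\zeta q+\ell\bar h+O(dw)$. Stationarity of $Z^2$ gives
$$\mathbb E[Z\zeta q]\le C\,\mathbb E[dw]+C/N\le C/N.\tag{25}$$

*The second bound: the fast directions.* Let $Q_0$ be $Q$ at $a=0$, $s=0$, so that $Q=Q_0+O(a+w)$. The matrix $Q_0$ is block triangular by levels. At levels $j\ge2$ its diagonal blocks are diagonal, with negative entries. Since $m\ge2$, its block at level $1$ is an irreducible generator.

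Thus $0$ is a simple eigenvalue of $Q_0$, and all other eigenvalues have negative real part. The left null vector $\pi$ has $\pi_{k,1}=\gamma_k/\mu_k$ and all other entries zero.

Write $\tilde z=\tau\pi+z^\perp$, with $z^\perp$ in the stable invariant subspace of $Q_0$. Then
$$Gz^\perp=z^\perp Q_0+O\big((a+w)\|\tilde z\|+d\big).$$
On this subspace there is a quadratic form $V$ with $\nabla V(z^\perp)\cdot z^\perp Q_0\le-\|z^\perp\|^2$. Stationarity of $V(z^\perp)$ and Young's inequality give
$$\mathbb E\|z^\perp\|^2\le C\,\mathbb E\big[(a+w)^2\|\tilde z\|^2\big]+C/N.\tag{26}$$

Now $Z=\tau\,\pi h+O(\|z^\perp\|)$ with $\pi h\ge c$, and $\zeta=\tau+O(\|z^\perp\|+d)$. Hence $Z\zeta\ge c\|\tilde z\|^2-C(\|z^\perp\|^2+d^2)$. By (24) and (25),
$$a^{m-1}\mathbb E\|\tilde z\|^2\le C/N+C\,\mathbb E\big[q\|z^\perp\|^2\big].\tag{27}$$

Apply Markov's inequality with $p=20b$. The bounds $w\le a^{1/2}$ and $q\le a^{m-3/2}$ fail with probability at most $Ca^{10b}\le C/N$. All variables involved are bounded, so (26) and (27) give
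$$a^{m-1}\mathbb E\|\tilde z\|^2\le C/N+Ca^{m-1/2}\,\mathbb E\|\tilde z\|^2.$$
For large $N$, the last term can be absorbed into the left side. ∎

### 3.5 JBT, the worst load

*Proof of Theorem 2.* For $\lambda\ne\lambda_c$, part (b) follows from Propositions 1 and 2 and (6). For $m=1$ and $\lambda=\lambda_c$, use Lemma 2 and $\|x^N-\nu\|\le2(w+d)$.

The lower bounds in (a) are Theorem 1 with $\beta=0$. For the upper bounds, take any sequence $\lambda_N\in\mathcal I$. Pass to a subsequence along which $(\lambda_N-\lambda_c)/\varepsilon^m\to\beta\in[-\infty,\infty]$. Recall that $\varepsilon\ge N^{-1/3}$.

*If $\beta=+\infty$*, then $a/\varepsilon\to\infty$. Proposition 2 bounds $\mathcal E^N$ by $CN^{-2/5}$ when $a\ge N^{-1/(10b)}$, and by $C\varepsilon(\varepsilon/a)^{(m-1)/2}$ otherwise. Both bounds are $o(\varepsilon)$.

*If $\beta=-\infty$*, then monotonicity and Theorem 1 give $\limsup\mathbb Ew/\varepsilon\le\sigma\,\mathbb EU_{\beta'}$ for every real $\beta'$. The right side tends to $0$ as $\beta'\to-\infty$. Proposition 1 then gives $\mathcal E^N=o(\varepsilon)$.

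In both cases, (6) also gives $|H^N-H|=o(\varepsilon)$.

*If $\beta$ is finite*, then by (7) it suffices to show that $|U_\beta-a_\beta|$ is stochastically at most $U_0$. For $\beta\le0$, this holds because $\psi_\beta/\psi_0$ is nonincreasing.

For $\beta>0$, put $\kappa'=\sigma\kappa/\lambda_c$ and condition on the sign of $U_\beta-a_\beta$. The two conditional densities of $|U_\beta-a_\beta|$ have logarithmic derivatives
$$\frac{\theta}{a_\beta+t}-\kappa'\big((a_\beta+t)^m-a_\beta^m\big)\quad(t>0),$$
$$-\frac{\theta}{a_\beta-t}-\kappa'\big(a_\beta^m-(a_\beta-t)^m\big)\quad(0<t<a_\beta).$$
Both are at most $\theta/t-\kappa't^m=(\log\psi_0)'(t)$. So both densities have a nonincreasing ratio to $\psi_0$, which gives the stochastic order. ∎

### 3.6 Arbitrary principles

*Proof of Theorem 3.* Let $P_n=\mathbb P(L=n)$. Let $p_n$ be the probability that an arrival finds $n$ jobs and is lost. The total service rate never exceeds $N\lambda_c$. Balancing the flow between $n$ and $n+1$ therefore gives $P_n-p_n\le P_{n+1}$. Summing from $n$ upwards gives $P_n\le P_{\rm loss}$ for every $n$.

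Add to $L$ an independent uniform variable on $[-\frac12,\frac12]$. The sum has density at most $P_{\rm loss}$, so its mean distance from any point is at least $1/(4P_{\rm loss})$. This proves the inequality.

For JBT, $L-n_0=N(w-d)$. By Theorem 1, the left side tends to
$$\frac{\sigma\kappa}{\lambda_c}\,\mathbb EU_0\;\mathbb EU_0^m\le\frac{\sigma\kappa}{\lambda_c}\,\mathbb EU_0^{m+1}=1+\theta.\qquad∎$$

In a homogeneous cluster $\theta\le1$, so JBT is asymptotically within a factor $8$ of the bound.

## 4 Numerical examples

The numbers below are evaluations of the asymptotic constants. They are not simulation results.

### 4.1 Homogeneous clusters

Consider JIQ with $\lambda=1$ and buffer size $B>m\ge2$. Let the service rate at queue length $i\ge1$ be $\max(1,i/m)$. The total rate is nondecreasing and the per-job rate is nonincreasing. The load relative to the top service rate is $m/B$, which can be arbitrarily small. So the monotonicity and stability assumptions of [1] hold.

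The mean-field system time is $H=1$. We have $\sigma=\theta=\lambda_c=1$ and $\kappa=1/(m+1)$, so
$$H^N-1\sim(m+1)^{2/(m+1)}\,\frac{\Gamma(3/(m+1))}{\Gamma(2/(m+1))}\,N^{-1/(m+1)}.$$

| $m$ | 2 | 3 | 5 |
|---|---|---|---|
| Leading term of $H^N-1$ | $1.54\,N^{-1/3}$ | $1.38\,N^{-1/4}$ | $1.20\,N^{-1/6}$ |

Asymptotically, halving the error takes $2^{m+1}$ times as many servers.

### 4.2 Heterogeneous clusters

The checkout example of [1] has two types with buffer size $10$. At queue length $i\ge1$, their rates are $1$ and $0.8\min(i,5)$. Their thresholds are $1$ and $5$. The capacity $1.75$ stated there corresponds to $\gamma=(3/4,1/4)$.

This cluster is flat, with
$$m=6,\qquad\sigma=\frac{13}{16},\qquad\theta=\frac{403}{560},\qquad\kappa=4^{-6}.$$
The worst-case error of its mean system time is asymptotic to approximately $1.39\,N^{-1/7}$. This is only the leading term, and corrections may be substantial at practical sizes.

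## 5 Conclusion and outlook

Under (1), the stationary mean-field distributions proposed in [1] for JIQ and JBT are correct, including at the discontinuities. When the service rate curves have a plateau of length $m\ge2$ at the threshold, their worst-case error has order exactly $N^{-1/(m+1)}$. The critical load is asymptotically the worst one, and Theorem 1 supplies the leading correction around it.

Several questions remain open. For $m=1$ we proved the rate $N^{-1/2}$ at each fixed load, but not uniformly in the load. Away from $\lambda_c$, our bound on the mean system time is probably not sharp. We have not treated the system time distribution, plateaus extending below the threshold, or buffers that grow with $N$.

## Appendix A: Composition of the available servers

*Proof of Lemma 3.* Let $I$ be the number of available servers and $D=Nd$ their total deficit. Let $I_k$ and $D_k$ be the contributions of type $k$, and put $J=D-I$. Ratios with denominator $I$ are set to $0$ when $I=0$.

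The variable $J$ rises by one at rate at most $CI$. It falls by one when a job joins a server at level at most $-2$, which happens at rate at least $cNJ/I$. Stationarity of $J(J+1)$, together with $I(J+1)\le D^2$, gives
$$\mathbb E[J^2/I]\le CN\,\mathbb Ed^2.$$

Fix $k$ and let $W=D_k-\rho_kD$, so that $|W|\le D$. Since $\gamma_k\mu_k=\rho_k\lambda_c$, service completions contribute $N\,O(d+w)$ to $GW$. Arrivals contribute
$$-N\lambda\,\frac{I_k-\rho_kI}{I}=-N\lambda\,\frac{W+O(J)}{I}.$$
Stationarity of $W^2$ therefore gives
$$\mathbb E[W^2/I]\le C\big(1+N\,\mathbb E[d(d+w)]+\mathbb E[|W|J/I]\big).$$
By Young's inequality, the bound on $J$ and Lemma 2,
$$\mathbb E\big[(W^2+J^2)/I\big]\le C(1+N\Delta\,\mathbb Ed).$$
We have $N|x_{k,-1}-\rho_kd|\le|W|+2J$ and $\mathbb EI\le N\mathbb Ed$. The Cauchy–Schwarz inequality now gives
$$N\,\mathbb E\xi\le C\sqrt{N\mathbb Ed\,(1+N\Delta\,\mathbb Ed)}.\qquad∎$$

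## Appendix B: A contraction estimate

*Proof of Lemma 4.* For $\tau>0$, let $\phi(t)=\sqrt{t^2+\tau^2}$. Then $|\phi'|\le1$, $0\le\phi''\le1/\tau$ and $t\phi'(t)\ge|t|-\tau$. The assumptions imply $-\Lambda\le Q_{ii}\le0$. Treating diagonal and off-diagonal terms separately,
$$\sum_{i,j}z_iQ_{ij}h_j\phi'(z_j)\le\sum_i|z_i|(Qh)_i+C\Lambda\tau\le-\sum_i\omega_i|z_i|+C\Lambda\tau.$$
The total jump rate is $O(N)$ and the jumps are $O(1/N)$. Stationarity of $\sum_jh_j\phi(z_j)$ thus gives
$$\sum_i\omega_i\,\mathbb E|z_i|\le C\Big(\Lambda\tau+\frac1{N\tau}+\mathbb E\|e\|\Big).$$
Choose $\tau=(N\Lambda)^{-1/2}$. ∎
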